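# On a Short Proof of the Complexity Bound for Spectral Classes of Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the bound of Bousquet and Herrmann on the Rademacher complexity of kernel matrices with fixed eigenvectors and fixed trace. We derive it by averaging a single pointwise inequality, using three scalar inequalities and no outside result. On $m$ points this gives the factor $\sqrt{2\ln 2m}$ for every $m$, exactly what the original argument establishes. The original statement can also be read as claiming the smaller factor $\sqrt{2\ln m}$ with $m=2n$. We show that this reading is false for $n=1,2$ and prove it for $n\ge46$. It remains open for $3\le n\le45$.

## 1 Introduction

When the kernel of a Support Vector Machine is chosen from the data, a generalization bound has to pay for the choice. Bousquet and Herrmann [1] showed that the price is only logarithmic if the eigenvectors of the kernel matrix are fixed and its spectrum is free. For trace $c$ and margin $M$, their main result (Theorem 3 in [1]) reads

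$$R(\mathcal F_{\mathcal K})\le\frac{1}{nM}\sqrt{2c\ln 2n}\,.\tag{1}$$

Their proof is the shortest we know of. It expresses the complexity through a quadratic form, maximizes this form over the spectrum, and quotes a maximal inequality from Devroye and Lugosi [3, Lemma 2.2], also known as Massart's lemma [8]. That inequality is proved in turn by applying Jensen's inequality to an exponential, bounding an exponential moment, taking logarithms and optimizing a parameter.

Cortes et al. [2] later obtained a logarithmic bound for arbitrary convex hulls of kernels by a combinatorial estimate of moments, and Kloft and Blanchard [5] shortened their proof. The constants they state are too large to give (1). Kloft et al. [6] used a martingale argument, which leaves an additive term.

In this paper we bound every function of the class by one random variable whose mean can be written down directly. The supremum disappears before any expectation is taken, so linearity of the expectation is enough. Jensen's inequality, the logarithms and the optimization are no longer needed, nor is a formula for the complexity. This is a modest saving in a proof that was already short, and we keep its classical exponential moment estimate. The idea of a pointwise bound goes back at least to the inequality $\max_i x_i\le t+\sum_i(x_i-t)_+$ used by Lai and Robbins [7].

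The statement (1) needs some care. In [1] the complexity is defined on $2n$ points, whereas the sums in the proof run over $n$ indices. We therefore work with an arbitrary number $m$ of points and treat both readings.

Section 2 contains the proof, and shows that it also applies to kernels which do not commute. Section 3, which is not needed for that proof, examines the constant in (1) when $m=2n$.

## 2 Bounding the Complexity by a Pointwise Inequality

We first fix the notation. Kernel matrices are real, symmetric and positive semidefinite, of size $m\times m$. A function is identified with the vector of its values on the $m$ points. The function with expansion coefficients $\alpha$ has values $K\alpha$ and squared norm $\langle\alpha,K\alpha\rangle$. The hyperplanes with margin $M$ induced by a set $\mathcal K$ of kernel matrices thus form the class

$$\mathcal F_{\mathcal K}=\{K\alpha:\ K\in\mathcal K,\ \alpha\in\mathbb R^m,\ \langle\alpha,K\alpha\rangle\le 1/M^2\}\,.$$

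With the normalization of [1], its Rademacher complexity is

$$R(\mathcal F_{\mathcal K})=\frac1n\,\mathbb E\Big[\sup_{f\in\mathcal F_{\mathcal K}}\langle\sigma,f\rangle\Big],$$

where $\sigma$ is uniform on $\{-1,1\}^m$. We write $x_+=\max(x,0)$.

All our classes consist of matrices with a given trace $c$, and the case $c=0$ is trivial. Otherwise, replacing $K$ by $K/c$ and $\alpha$ by $M\sqrt c\,\alpha$ multiplies each function by $M/\sqrt c$. We therefore take $c=M=1$ in the proofs.

### 2.1 A Classical Estimate

The following standard fact is the only probabilistic input.

**Lemma 1** *For every unit vector $w$ and every real $b$ we have $\mathbb E\,e^{b\langle\sigma,w\rangle}\le e^{b^2/2}$.*

**Proof:** The expectation equals $\prod_j\cosh(bw_j)$. Since $(2k)!\ge2^kk!$, comparing power series gives $\cosh x\le e^{x^2/2}$. $\square$

### 2.2 Kernels with fixed eigenvectors

Let $U$ be an orthogonal matrix with columns $u_1,\dots,u_m$. Its spectral class is

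$$\mathcal K=\Big\{\sum_{i=1}^m\lambda_iu_iu_i^t:\ \lambda_i\ge0,\ \sum_{i=1}^m\lambda_i=c\Big\}\,.\tag{2}$$

**Theorem 1** *For all $m\ge1$, $c\ge0$, $M>0$ and every orthogonal $U$, the class (2) satisfies*

$$R(\mathcal F_{\mathcal K})\le\frac1{nM}\sqrt{2c\ln2m}\,.$$

**Proof:** Let $b=\sqrt{2\ln 2m}$ and $W=\{\pm u_1,\dots,\pm u_m\}$. A function $f=K\alpha$ of the class equals $\sum_i\lambda_ia_iu_i$ with $a_i=\langle u_i,\alpha\rangle$, and

$$\sum_i\lambda_i|a_i|\le\frac12\sum_i\lambda_i(1+a_i^2)\le1\,.$$

Hence, for each $\sigma$, we have $\langle\sigma,f\rangle\le\langle\sigma,w\rangle$ for some $w\in W$. From $1+y\le e^y$ we get

$$1+b\big(\langle\sigma,f\rangle-b\big)\ \le\ \sum_{w\in W}e^{b(\langle\sigma,w\rangle-b)}\,.\tag{3}$$

The right side does not depend on $f$, and by Lemma 1 its mean is at most $2m\,e^{-b^2/2}=1$. Therefore $\mathbb E\sup_f\langle\sigma,f\rangle\le b$. $\square$

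*Remark:* For $m=n$, the indexing used in the proof in [1], Theorem 1 is exactly (1). For $m=2n$ it gives $\ln4n$ in place of $\ln 2n$. So does the argument of [1], because the maximal inequality is then applied to $2n$ absolute values, that is, to $4n$ random variables.

### 2.3 Kernels which do not commute

It is remarked in [1] that the bound extends to convex hulls of commuting matrices. The argument above gives a bound of the same form without that assumption.

**Theorem 2** *Let $\mathcal K$ be the convex hull of arbitrary kernel matrices $K_1,\dots,K_\ell$ with trace $c$. Then*

$$R(\mathcal F_{\mathcal K})\le\frac1{nM}\sqrt{2c\ln2\ell}\,.$$

**Proof:** Let $b=\sqrt{2\ln2\ell}$ and $r_k=\sqrt{\langle\sigma,K_k\sigma\rangle}$. For $f=K\alpha$ in the class, the Cauchy–Schwarz inequality gives $\langle\sigma,f\rangle\le\sqrt{\langle\sigma,K\sigma\rangle}\le\max_kr_k$. As in (3), and since $e^x\le 2\cosh x$,

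$$1+b\big(\langle\sigma,f\rangle-b\big)\le2e^{-b^2}\sum_{k=1}^\ell\cosh(br_k)\,.\tag{4}$$

Fix $k$ and write $K_k=\sum_i\lambda_iu_iu_i^t$ in its own orthonormal eigenbasis, so that $r_k^2=\sum_i\lambda_i\langle\sigma,u_i\rangle^2$. The function $x\mapsto\cosh(b\sqrt x)$ is a power series with non-negative coefficients, hence convex on $[0,\infty)$. Together with Lemma 1 this yields

$$\mathbb E\cosh(br_k)\le\sum_i\lambda_i\,\mathbb E\cosh\big(b\langle\sigma,u_i\rangle\big)\le e^{b^2/2}.$$

The right side of (4) thus has mean at most $2\ell e^{-b^2/2}=1$, and we conclude as before. $\square$

*Remark:* The factor $2\ln 2\ell$ takes the place of $\frac{23}{22}e\lceil\ln\ell\rceil$ in [2]. Taking the hyperbolic cosine of a Hilbert space norm is a device of Pinelis and Sakhanenko [11].

## 3 Sharpening the Constant

Read with $m=2n$, inequality (1) asks for $\sqrt{2\ln m}$ instead of $\sqrt{2\ln2m}$. This cannot hold for all $n$, as two matrices from the work of Steinerberger [12] show.

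**Proposition 1** *For $m=2n$ and $n\in\{1,2\}$ there is an orthogonal $U$ for which (1) fails.*

**Proof:** Take respectively

$$U=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad U=\frac1{\sqrt3}\begin{pmatrix}0&1&-1&1\\1&-1&0&1\\-1&-1&-1&0\\-1&0&1&1\end{pmatrix}.$$

In the first case, for every $\sigma$ one of the numbers $\langle\sigma,u_i\rangle$ equals $\pm\sqrt2$. In the second, the four numbers $\sqrt3\langle\sigma,u_i\rangle$ are odd integers whose squares add up to $12$, so one of them is $\pm3$. The choice $K=u_iu_i^t$, $\alpha=\pm u_i$ shows that $\pm u_i\in\mathcal F_{\mathcal K}$. Hence $nR(\mathcal F_{\mathcal K})$ is at least $\sqrt2>\sqrt{2\ln2}$ in the first case and at least $\sqrt3>\sqrt{2\ln4}$ in the second. $\square$

For larger $n$ the pointwise form of the proof lets us recover the missing factor. The exponential in (3) may be replaced by any non-negative function lying above $1+y$. We use $(1+y/3)_+^3$, a member of the family that Pinelis [10] employs for tail bounds. The role of Lemma 1 is then played by a comparison due to Eaton [4] (see also [9]), whose proof we include. Below, $Z$ is a standard Gaussian variable and $\varphi$ is its density.

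**Lemma 2** *Let $t\in\mathbb R$ and $\psi(x)=(x-t)_+^3$. For every unit vector $w$ we have $\mathbb E\,\psi(\langle\sigma,w\rangle)\le\mathbb E\,\psi(Z)$.*

**Proof:** Fix $x$ and let $g(s)=\psi(x+\sqrt s)+\psi(x-\sqrt s)$ for $s\ge0$. For $s>0$,

$$g'(s)=\frac12\int_0^1\big[\psi''(x+r\sqrt s)+\psi''(x-r\sqrt s)\big]\,dr\,.$$

Since $\psi''$ is convex, the integrand is an even convex function of $\sqrt s$, and so is non-decreasing in $s$. Thus $g$ is convex, and Jensen's inequality gives

$$2\,\mathbb E\,\psi(x+w_j\sigma_j)=g(w_j^2)\le\mathbb E\,g(w_j^2Z^2)=2\,\mathbb E\,\psi(x+w_jZ)\,.$$

Conditioning on the other coordinates, we can therefore replace the $\sigma_j$ one at a time by independent standard Gaussians $Z_j$ without decreasing the expectation. Finally, $\sum_jw_jZ_j$ has the law of $Z$. $\square$

**Theorem 3** *For $m\ge91$, all $c\ge0$, $M>0$ and every orthogonal $U$, the class (2) satisfies*

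$$R(\mathcal F_{\mathcal K})\le\frac1{nM}\sqrt{2c\ln m}\,.$$

*In particular, (1) holds with $m=2n$ for all $n\ge46$.*

**Proof:** Let $b=\sqrt{2\ln m}$. Since $e^{9/2}<90.1$, we have $b\ge3$. The function $p(y)=(1+y/3)_+^3$ is non-negative and convex, with tangent $1+y$ at $0$. As in (3),

$$1+b\big(\langle\sigma,f\rangle-b\big)\le\sum_{w\in W}p\big(b(\langle\sigma,w\rangle-b)\big)\,,\tag{5}$$

and it suffices to show that the right side has mean at most $1$.

Put $h(y)=p(y)e^{-y}$. A shift of the Gaussian density gives, for any $b>0$,

$$\mathbb E\,p\big(b(Z-b)\big)=\int p(bz)\,\varphi(z+b)\,dz=e^{-b^2/2}\,\mathbb E\,h(bZ)\,.\tag{6}$$

Lemma 2 applies because $p(b(x-b))=(b/3)^3(x-b+3/b)_+^3$. The mean of the right side of (5) is therefore at most $2m\,e^{-b^2/2}\,\mathbb E\,h(bZ)=2\,\mathbb E\,h(bZ)$.

Now $h'(y)=-\frac y3(1+y/3)_+^2e^{-y}$, so $h(bz)$ is non-increasing in $b>0$ for every $z$. Using (6) at $b=3$ and integrating by parts, we obtain

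$$\mathbb E\,h(bZ)\le\mathbb E\,h(3Z)=e^{9/2}\,\mathbb E(Z-2)_+^3=e^{9/2}\big(6\varphi(2)-14P(Z>2)\big)\,.$$

Since $\varphi(2)<0.054$ and $P(Z>2)>0.02275$, this is less than $90.1\times0.0055<1/2$. $\square$

*Remark:* For sufficiently large $n$, the same conclusion can be drawn from the Gaussian tail comparison in [9]. For $m=2n$ and $3\le n\le45$ we have neither a proof of (1) nor a counterexample. In that range the bound of Theorem 1 exceeds (1) by a factor of at most $\sqrt{\ln12/\ln6}<1.18$.

## 4 Conclusion

We have obtained the complexity bound for spectral classes from the inequalities $2|x|\le1+x^2$, $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$, with the constant given by the original argument and for every sample size. The same method covers convex hulls of arbitrary kernels. With a cubic in place of the exponential, it gives the smaller constant of the $2n$-point reading for $n\ge46$. That reading is false for $n=1,2$, and it remains to be decided whether these are the only exceptions.
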